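\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\clip}{\operatorname{clip}}

\title{\textbf{Minimax Regret for Sparse LLM Routing}\\
\textbf{under Wasserstein Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language-model router must follow changes in its traffic and its models while respecting shared budgets. For sparse clipped-linear outcomes, \citet{lee2026} state a regret bound of order $T^{2/3}$ when drift is measured in the sup norm. They suggest the Wasserstein distance between consecutive joint laws as a less conservative measure. We determine how far this relaxation can be taken.

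We consider independent requests, parameters of bounded norm, and fixed budget rates and numbers of models and resources. With fixed sparsity, audit rate, and total Wasserstein drift $D>0$, the minimax regret is $T^{3/4}$ up to logarithmic factors. This holds for every Wasserstein order from $1$ to $\infty$, and for well-conditioned features. More generally, suppose that rewards are seen on $n$ audits in expectation and that $1\le D\le n$. For sparsity $s\ge3$, the minimax regret is
\[
\widetilde\Theta\Bigl(T\min\bigl\{(sD/n)^{1/4},\,(D/n)^{1/6}\bigr\}\Bigr).
\]
An eigenvalue condition restores a cube-root regime if clipping is never active, but not otherwise.

For decorrelated features and inactive clipping, we also determine the rate as a function of the feature variances. Power-law variances in high dimension give exponents between $3/4$ and $5/6$. The lower bounds allow selective auditing. Under audit-only feedback, one hard-feasible policy attains all the upper bounds without knowing the drift or the sparsity. That policy is not computationally efficient.
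\end{abstract}

\section{Introduction}

A router reads the embedding of a request, predicts the quality and cost of each available model, and commits to one of them. Its predictions age as models, encoders, and traffic change. A guarantee for such a system must say how that change is measured.

\citet{lee2026} use the sup-norm variation $V_T$ of the conditional means. Their regret bound has the adaptation term $T^{2/3}(sV_T/\rho)^{1/3}$, where $s$ is the sparsity and $\rho$ is the audit rate. A supremum over high-dimensional prompts can greatly overstate the change that traffic experiences. They therefore propose, without giving a rate, to use the Wasserstein distance between the joint laws of context, reward, and consumption. In online allocation with outcomes visible before the decision, Wasserstein error enters the regret linearly \citep{jiang2020}. One might expect the exponent $2/3$ to survive.

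We show that it does not, for any policy. Consider an embedding coordinate whose spread is $\varepsilon$. Move the requests that a model answers correctly by about $\varepsilon^2$ in one direction, and move the others by the same amount in the opposite direction. The joint law moves by $\varepsilon^2$. The probability of a correct answer \emph{given the embedding} moves by $\varepsilon$, although its slope stays bounded. Learning the direction of this change takes $\varepsilon^{-2}$ labels. A unit drift budget pays for $\varepsilon^{-2}$ such changes, so a router can be made to lose $\varepsilon$ per request for $T=\varepsilon^{-4}$ requests.

This paper turns that calculation into matching upper and lower bounds, including the dependence on sparsity, audit rate, and feature variances.

\subsection{Contributions}

All results concern the model of Section~\ref{sec:model}: requests are independent, parameter norms are bounded, and constants may depend on the numbers of models and resources and on the budget rates.

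\paragraph{The minimax rate under Wasserstein drift.}
Theorem~\ref{thm:main} determines the regret up to a factor $\sqrt{\log(2pT)}$, where $p$ is the feature dimension. The upper bounds use the weakest distance, $W_1$, and the lower bounds use the strongest, $W_\infty$. In the hard instances, neither the law of the contexts nor the law of the outcomes ever changes. Only their dependence does.

\paragraph{Clipping changes the exponent.}
If the means are exactly linear, a fixed eigenvalue bound gives the exponent $2/3$ for large $T$. If clipping can be active, as in the model of Lee and Wong, the exponent remains $3/4$ even when the smallest eigenvalue is within a factor of eight of its largest possible value.

\paragraph{A rate for each spectrum.}
For decorrelated features and exactly linear means, Theorem~\ref{thm:spectrum} expresses the minimax regret through the feature variances. Its hard context distribution depends only on those variances and the sparsity, and not on the horizon or the drift budget.

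\paragraph{The cost of forecast error.}
A router given forecasts from the model class with total Wasserstein error $F\in[1,T]$ has minimax regret $\Theta(\sqrt{TF})$ (Proposition~\ref{prop:forecast}).

\section{Related Work}

\subsection{Routing and learning with resource constraints}

We take the outcome model, shadow audits, and paced benchmark from \citet{lee2026}. \citet{taberner2026} also studies budget pacing for nonstationary routing. Our controller is standard. It uses the price and stopping argument of \citet{agrawal2016} and, for bandit feedback, the exploration rule of \citet{foster2020}. These were combined by \citet{han2023} and \citet{slivkins2023}; see \citet{sarkar2026} for adversarial contexts. Our forecaster is exponential weighting \citep{cesa2006}, with a switching prior in the manner of \citet{herbster1998} and the Gaussian comparison of \citet{kakade2004}.

\subsection{Nonstationarity}

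The exponent $2/3$ and the block construction for lower bounds go back to \citet{besbes2015}. The same exponent is optimal when joint laws drift in total variation \citep{chen2019} and when linear parameters have bounded path length \citep{wei2021,hu2026}. Bounds of order $T^{3/4}$ appear in the analysis of forgetting methods for linear bandits \citep{zhao2021}, but there they exceed the minimax rate. Here $T^{3/4}$ is a lower bound for every policy, even with full feedback.

\subsection{Wasserstein distance and conditional means}

The closest regret analysis is that of \citet{jiang2020}. Their decision maker sees the reward and consumption functions before acting, so no conditional mean has to be learned. It is known that conditioning is not Lipschitz in the Wasserstein distance. \citet{blanchet2024} bound the adapted Wasserstein distance by a multiple of $\sqrt{W_1}$ for laws with Lipschitz kernels, and related quadratic gaps occur in calibration \citep{blasiok2023}. Lemma~\ref{lem:modulus}(i) is an elementary relative of these results. Our contribution is the minimax analysis. Its main ingredient is an exactly linear family that attains the square-root bound with no loss in the dimension.

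\section{Model}\label{sec:model}

\subsection{Requests, actions, and resources}

There are $K\ge2$ models, a fallback with zero reward and consumption, and $m$ resources with capacity $Tb$, where $b\in(0,1]^m$. Request $t$ has a context $X_t$ and outcomes
\[
Y_t=(R_t(a),C_t(a))_{a\le K}\in[0,1]^{K(m+1)}.
\]
The pairs $(X_t,Y_t)$ are independent, with laws $P_1,\dots,P_T$ fixed in advance. Known features $\phi(x,a)\in\R^p$ satisfy $\|\phi(x,a)\|_2\le1$. Index the reward by $i=0$ and the resources by $i=1,\dots,m$. Outcome $i$ of model $a$ has conditional mean
\begin{equation}\label{eq:model}
f_{t,a,i}(x)=\clip\bigl(\phi(x,a)^\top\theta_{t,a,i}\bigr),
\qquad \|\theta_{t,a,i}\|_0\le s,\quad \|\theta_{t,a,i}\|_2\le L,
\end{equation}
where $\clip$ is projection onto $[0,1]$ and $L\ge3$. The norm bound is an addition to the model of Lee and Wong. It makes the means Lipschitz, and Section~\ref{sec:norm} shows that some such bound is necessary.

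A law is \emph{unsaturated} if every $\phi(X_t,a)^\top\theta_{t,a,i}$ lies in $[0,1]$ almost surely. It is \emph{$\kappa$-conditioned} if
\[
\E\bigl(\phi(X_t,a)^\top u\bigr)^2\ge\kappa\|u\|_2^2
\quad\text{for all $a$ and all $2s$-sparse $u$.}
\]
Summing over the coordinate vectors shows that $\kappa\le1/p$. The value $\kappa=0$ imposes no restriction.

\subsection{Feedback}

Each request is audited independently with probability $\rho$. An audit reveals $Y_t$ after the routing decision. The consumption of the chosen action $A_t$ is always observed. We treat two regimes.
\begin{itemize}
\item Under \emph{audit-only feedback}, rewards are seen only in audits, and we set $n=\rho T>0$. This is the information used by the policy of Lee and Wong.
\item Under \emph{routing feedback}, $R_t(A_t)$ is also seen. Here $\rho\in[0,1]$ is arbitrary, and we set $n=T$.
\end{itemize}

\subsection{Wasserstein drift}

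Let $W_q$, for $1\le q\le\infty$, be the Wasserstein distance with ground cost
\[
\max_a\|\phi(x,a)-\phi(x',a)\|_2+\|y-y'\|_\infty .
\]
An instance has \emph{drift at most $D$} if $\sum_{t=2}^TW_q(P_t,P_{t-1})\le D$. We write $\delta=D/n$ for the drift per label. Since $W_1\le W_q\le W_\infty$, it suffices to prove upper bounds for $q=1$ and lower bounds for $q=\infty$.

\subsection{Paced benchmark}

Let $v_t(x,b)$ be the largest mean reward at context $x$ of a randomized action whose mean consumption is at most $b$. The regret is
\[
\Reg_T=\E\sum_{t=1}^T\bigl(v_t(X_t,b)-R_t(A_t)\bigr).
\]
A policy is hard feasible if $\sum_tC_t(A_t)\le Tb$ almost surely. For a class $\cC$ of instances, $\MM(\cC)$ is the infimum over hard-feasible policies of the worst regret on $\cC$. Throughout, $H=\log(2pT)$, and $C$ denotes constants depending only on $K$, $m$, $L$, and $b_{\min}=\min_ib_i$.

\section{Routing by Aggregation over Parameter Paths}\label{sec:policy}

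\subsection{Prediction}

We run one forecaster for each pair $(a,i)$ and drop these indices. Write $f_\vartheta(x)=\clip(\phi(x,a)^\top\vartheta)$. The prior $\Pi$ on paths $(\vartheta_1,\dots,\vartheta_T)$ is the equal mixture of two laws.
\begin{enumerate}
\item \emph{Coordinate edits.} Draw $N\ge0$ with probability $2^{-N-1}$. Draw $N$ independent uniform triples $(t,j,g)$, where $t\le T$, $j\le p$, and $g\in[-L,L]$ is a multiple of $1/(pT)$. Starting from the zero vector, set coordinate $j$ to $g$ at time $t$, resolving ties in the order drawn.
\item \emph{Gaussian pieces.} Draw $J$ and $1/\tau$ independently and uniformly from $\{1,\dots,T\}$, and then $J-1$ independent uniform breakpoints. On each resulting interval use an independent $\mathcal N(0,\tau^2I_p)$ vector.
\end{enumerate}
Under audit-only feedback, let $O_t$ be the audit indicator. Under routing feedback, let $O_t=\mathbf 1\{A_t=a\}$. The prediction $\widehat f_t$ is the average of $f_{\vartheta_t}(X_t)$ under the law proportional to
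\[
\exp\Bigl(-\tfrac12\sum_{u<t}O_u\bigl(f_{\vartheta_u}(X_u)-Y_u\bigr)^2\Bigr)\,\Pi(d\vartheta).
\]

\subsection{Prices and meter}

Let $\Lambda=1/b_{\min}$ and $\lambda_1=0$. Model $a$ has score $\widehat S_t(a)=\widehat f_{t,a,0}-\sum_{i\ge1}\lambda_{t,i}\widehat f_{t,a,i}$, and the fallback has score zero. Under audit-only feedback, the router takes an action of highest score. Under routing feedback, it samples from
\begin{equation}\label{eq:igw}
\pi_t(a)=\Bigl(\zeta_t+2\gamma\bigl(\max_{a'}\widehat S_t(a')-\widehat S_t(a)\bigr)\Bigr)^{-1},
\end{equation}
where $\gamma>0$ is a parameter and $\zeta_t\in[1,K+1]$ normalizes the probabilities. The next price is the Euclidean projection of
\[
\lambda_t+\frac{\Lambda}{\sqrt{mT}}\bigl(C_t(A_t)-b\bigr)
\]
onto $\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$. Once any remaining capacity is below one, the router uses the fallback for all later requests. It is therefore hard feasible.

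\section{Performance Guarantees}

\subsection{How far a conditional mean can move}

\begin{lemma}[Stability of the mean]\label{lem:modulus}
Let $P$ and $P'$ satisfy \eqref{eq:model}, and let $f$ and $f'$ be their means for the same pair $(a,i)$.
\begin{enumerate}[label=(\roman*)]
\item Always, $\E_P(f-f')^2\le3L\,W_1(P,P')$.
\item If both laws are unsaturated and $P$ is $\kappa$-conditioned with $\kappa>0$, then $\E_P(f-f')^2\le9L^2W_1(P,P')^2/\kappa$.
\end{enumerate}
\end{lemma}

The next lemma supplies the extremal family. For $k\ge1$, call $Z\in\R^k$ \emph{spherical} if it consists of the first $k$ coordinates of a uniform point on the unit sphere of $\R^{k+1}$. Then $\|Z\|_2\le1$ and $\E ZZ^\top=I_k/(k+1)$.

\begin{lemma}[A cheap change of slope]\label{lem:couple}
Let $Z\in\R^k$ be spherical, $\omega\in\{-1,1\}^k$, and $0<\varepsilon\le1/(4\sqrt k)$. Given $Z$, let $R$ be Bernoulli with mean $\frac12+\varepsilon\,\omega^\top Z$. Then $(Z,R)$ can be coupled with a spherical $Z'$ that is independent of $R$ and satisfies $\|Z-Z'\|_2\le4\varepsilon/\sqrt k$ almost surely.
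\end{lemma}

With the feature block $\varepsilon\sqrt k\,Z$, the slope has norm one and the mean differs from $\frac12$ by order $\varepsilon$. The transport distance is at most $4\varepsilon^2$, whatever the value of $k$. Thus $k$ unknown signs can be refreshed at the same cost as one.

\subsection{The minimax theorem}

Write $\vee$ and $\wedge$ for maximum and minimum. Define
\begin{equation}\label{eq:psi}
\Psi_\kappa=\min\left\{
\sqrt{\frac sn}\vee\left[(s\delta)^{1/4}\wedge\Bigl(\frac{s\delta}{\sqrt\kappa}\Bigr)^{1/3}\right],\quad
n^{-1/4}\vee\delta^{1/6},\quad 1\right\},
\end{equation}
omitting the term containing $\kappa$ when $\kappa=0$.

\begin{theorem}[Minimax regret]\label{thm:main}
Let $3\le s\le p$, $0\le\kappa\le1/(8p)$, $D\ge0$, and $1\le q\le\infty$. Let $\cC^{\rm clip}$ consist of the instances with $\kappa$-conditioned laws and drift at most $D$. Let $\cC^{\rm lin}$ be its subclass with unsaturated laws. In either feedback regime,
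\begin{align*}
\tfrac1{800}\,T\Psi_0&\le\MM(\cC^{\rm clip})\le C\sqrt H\,T\Psi_0,\\
\tfrac1{800}\,T\Psi_\kappa&\le\MM(\cC^{\rm lin})\le C\sqrt H\,T\Psi_\kappa .
\end{align*}
Under audit-only feedback, the policy of Section~\ref{sec:policy} attains the upper bounds without knowing $s$, $\kappa$, $\rho$, or $D$. The lower bounds also hold for policies that choose which requests to audit after seeing their contexts, using at most $n$ audits in expectation.
\end{theorem}

Under routing feedback, the parameter $\gamma$ is tuned to the class. For $1\le D\le n$, the drift terms determine \eqref{eq:psi}, and the rates are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Drift per label & Clipping allowed & Unsaturated\\
\midrule
$\delta\le\kappa^2/s$ & $T(s\delta)^{1/4}$ & $T(s\delta)^{1/3}\kappa^{-1/6}$\\
$\kappa^2/s\le\delta\le s^{-3}$ & $T(s\delta)^{1/4}$ & $T(s\delta)^{1/4}$\\
$s^{-3}\le\delta\le1$ & $T\delta^{1/6}$ & $T\delta^{1/6}$\\
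\bottomrule
\end{tabular}
\end{center}

\subsection{A fixed feature spectrum}

Theorem~\ref{thm:main} lets the worst-case feature variances depend on $T$. We now fix them. Let $\nu_1,\dots,\nu_{p-1}>0$ have sum at most $1/16$. Let $\cC^\nu$ consist of the unsaturated instances with drift at most $D$ and
\[
\E\,\phi(X_t,a)\phi(X_t,a)^\top=\operatorname{diag}\bigl(\tfrac14,\nu_1,\dots,\nu_{p-1}\bigr)
\quad\text{for all }t,a.
\]
The leading coordinate leaves room for an intercept. For $\sigma\in\{1,\frac12,\frac14,\dots\}$, define
\[
I_\sigma=\{j:\sigma^2/4<\nu_j\le\sigma^2\},\qquad k_\sigma=|I_\sigma|\wedge(s-1),
\]
and set
\begin{equation}\label{eq:psinu}
\Psi^\nu=\max_{\sigma:\,I_\sigma\ne\emptyset}\;
\sigma\wedge\left[\sqrt{\frac{k_\sigma}n}\vee\Bigl(\frac{k_\sigma\delta}{\sigma}\Bigr)^{1/3}\right].
\end{equation}

\begin{theorem}[Regret for a given spectrum]\label{thm:spectrum}
Let $2\le s\le p$ and $1\le q\le\infty$, and suppose that $n^{-1/2}\vee\delta^{1/3}\le\max_j\sqrt{\nu_j}$. In either feedback regime,
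\[
\tfrac1{400}\,T\Psi^\nu\le\MM(\cC^\nu)\le CH\,T\Psi^\nu .
\]
Under audit-only feedback, the upper bound is attained by the same policy as before, and the lower bound again allows selective auditing. The context law in the lower bound depends only on $\nu$ and $s$.
\end{theorem}

\begin{corollary}[Power-law spectra]\label{cor:power}
Fix $\alpha>1$, $D>0$, and $\rho>0$. Let $p=T$ and $\nu_j=c\,j^{-\alpha}$, for a fixed $c>0$ with $c\sum_{j\ge1}j^{-\alpha}\le1/16$. As $T\to\infty$,
\[
\MM(\cC^\nu)=
\begin{cases}
\widetilde\Theta\bigl(T^{3/4}\bigr)&\text{if $s\ge2$ is fixed},\\[2pt]
\widetilde\Theta\bigl(T^{(3\alpha+2)/(4\alpha+2)}\bigr)&\text{if $s=p$.}
\end{cases}
\]
\end{corollary}

\subsection{Interpretation}

A displacement $h$ along a direction of standard deviation $\sigma$ can change the mean by about $h/\sigma$. The norm bound caps this change at about $\sigma$. The most damaging directions therefore have $\sigma\approx\sqrt h$. Among the directions worth learning, those of lower variance go out of date sooner.

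An eigenvalue condition excludes the directions of very low variance. It improves the rate only when $s\delta<\kappa^2$, which requires more than $sDp^2$ labels. With clipping it does not help at all. Saturated requests can supply the required variance while carrying no information about the slope.

\section{Extensions}

\subsection{Routing from forecasts}

Lee and Wong also suggest calibrating robustness from forecast error. When outcomes are visible before the decision, total error $F$ costs order $\sqrt T\vee F$ \citep{jiang2020}. It costs more in routing.

\begin{proposition}\label{prop:forecast}
Let $2\le s\le p$, $1\le q\le\infty$, and $1\le F\le T$. Suppose that the router is given laws $\widehat P_t$ satisfying \eqref{eq:model}, together with their parameters. Assume $\sum_tW_q(P_t,\widehat P_t)\le F$ and no other restriction on drift or conditioning. In either feedback regime, the minimax regret over all such forecasts and instances lies between $\sqrt{TF}/200$ and $C\sqrt{TF}$.
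\end{proposition}

\subsection{Unbounded parameters}\label{sec:norm}

Without a norm bound, no positive Wasserstein budget by itself ensures sublinear regret. Apply Lemma~\ref{lem:hard} below with $k=1$, $\varepsilon=1/10$, features $(\frac12,\sqrt2\sigma Z)$, and $\sigma=\delta\wedge\frac12$. For every $D>0$, the worst-case regret is at least $T/400$.

\section{Conclusion}

In the bounded sparse routing model, replacing sup-norm drift by Wasserstein drift raises the minimax exponent from $2/3$ to $3/4$. The cause is that small movements of an embedding can substantially change what it says about an unseen outcome. Selective auditing does not remove this loss. We have not optimized the dependence on $K$, $m$, $L$, or $b_{\min}$. We also leave open which designs allow the sparse rates to be attained in polynomial time.

\appendix

\section{Proofs}

\subsection{Proof of the stability lemma}

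We use $|\E_P\chi-\E_{P'}\chi|\le\operatorname{Lip}(\chi)\,W_1(P,P')$. Let $y$ denote the relevant outcome coordinate.

For (i), take $\chi=(f(x)-f'(x))(y-f'(x))$. Both factors are bounded by one in absolute value, and their Lipschitz constants are at most $2L$ and $L$. Hence $\operatorname{Lip}(\chi)\le3L$. Conditioning on the context gives $\E_P\chi=\E_P(f-f')^2$ and $\E_{P'}\chi=0$.

For (ii), put $u=\theta-\theta'$ and take $\chi=(\phi^\top u)(y-\phi^\top\theta')$. Its Lipschitz constant is at most $(1+2L)\|u\|_2\le3L\|u\|_2$. Since both laws are unsaturated, $\E_P\chi=\E_P(\phi^\top u)^2=:M$ and $\E_{P'}\chi=0$. The vector $u$ is $2s$-sparse, so
\[
M\le3L\sqrt{M/\kappa}\;W_1(P,P').
\]
The claim follows because $|f-f'|\le|\phi^\top u|$. \qed

\subsection{Proof of the coupling lemma}

The argument is a one-dimensional form of the interpolation method of \citet{dacorogna1990}. Let $\widetilde Z$ be the point of the sphere that projects to $Z$, and put $u=(\omega,0)/\sqrt k$. The variable $R$ is a fair coin. Given $R$, the density of $\widetilde Z$ relative to the uniform law is $1+c\,u^\top z$, where $c=\pm2\varepsilon\sqrt k$ and $|c|\le\frac12$.

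Write $z=u\cos\alpha+w\sin\alpha$, with $\alpha\in[0,\pi]$ and $w$ a unit vector orthogonal to $u$. For every $c$, the vector $w$ is uniform and independent of $\alpha$. The density of $\alpha$ is $A(1+c\cos\alpha)\sin^{k-1}\alpha$, where $A$ does not depend on $c$. Its distribution function is
\[
G_c(\alpha)=G_0(\alpha)+\frac{cA}{k}\sin^k\alpha .
\]
Fix $\xi\in(0,1)$ and let $\alpha_c=G_c^{-1}(\xi)$. Implicit differentiation gives
\[
\Bigl|\frac{\partial\alpha_c}{\partial c}\Bigr|
=\frac{\sin\alpha_c}{k(1+c\cos\alpha_c)}\le\frac2k .
\]
Draw $R$, $w$, and a uniform $\xi$ independently. Form $\widetilde Z$ with angle $\alpha_c$ and $\widetilde Z'$ with angle $\alpha_0$. Then $\widetilde Z'$ is uniform and independent of $R$, and $\|\widetilde Z-\widetilde Z'\|_2\le2|c|/k=4\varepsilon/\sqrt k$. Project both points to $\R^k$. \qed

\subsection{Prediction and control}

For one pair $(a,i)$ and a deterministic path $\vartheta$, define
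\[
\cE=\frac1n\E\sum_tO_t\bigl(\widehat f_t-f_t(X_t)\bigr)^2,
\qquad
\Bias(\vartheta)=\frac1T\sum_t\E_{P_t}(f_{\vartheta_t}-f_t)^2 .
\]
Note that $\cE\le1$.

\begin{lemma}\label{lem:predict}
\begin{enumerate}[label=(\roman*)]
\item If $\vartheta$ takes values in $[-L,L]^p$ and has $N$ coordinate changes, counted from $\vartheta_0=0$, then $\cE\le C\bigl(\Bias(\vartheta)+(N+1)H/n\bigr)$.
\item If $\vartheta$ has $J$ constant pieces of norm at most $L$, then $\cE\le C\bigl(\Bias(\vartheta)+\tau^2+JH/(n\tau^2)\bigr)$ for every $\tau\in[1/T,1]$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
For $y\in[0,1]$, the function $z\mapsto e^{-(z-y)^2/2}$ is concave on $[0,1]$. Put $\ell(\vartheta')=\sum_tO_t(f_{\vartheta'_t}(X_t)-Y_t)^2$. Jensen's inequality, telescoping of the normalizing constants, and the variational formula for relative entropy give
\[
\sum_tO_t(\widehat f_t-Y_t)^2
\le-2\log\int e^{-\ell/2}\,d\Pi
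\le\int\ell\,d\Gamma+2\KL(\Gamma\|\Pi)
\]
for every fixed law $\Gamma$ on paths. Subtract $\sum_tO_t(f_t(X_t)-Y_t)^2$ and take expectations. Given the past and $X_t$, the indicator $O_t$ is independent of $Y_t$ and has mean at most $n/T$. Therefore
\begin{equation}\label{eq:pac}
\cE\le\int\Bias\,d\Gamma+\frac2n\KL(\Gamma\|\Pi).
\end{equation}

For (i), round $\vartheta$ toward zero onto the grid. This adds no coordinate changes and moves each prediction by at most $1/T$. There are $M\le pT(2LpT+1)$ possible edits, and the rounded path has prior mass at least $\frac14(2M)^{-N}$. Let $\Gamma$ be the point mass at that path.

For (ii), change $\tau$ by a factor of at most two so that $1/\tau\in\{1,\dots,T\}$. Let $\Gamma$ add an independent $\mathcal N(0,\tau^2I_p)$ vector to each piece of $\vartheta$. Since $\|\phi\|_2\le1$, we have $\int\Bias\,d\Gamma\le2\Bias(\vartheta)+2\tau^2$. The prior selects this partition and this $\tau$ with probability at least $\frac12T^{-J-1}$. Hence
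\[
\KL(\Gamma\|\Pi)\le\log2+(J+1)\log T+\frac{JL^2}{2\tau^2}.
\]
In both cases \eqref{eq:pac} gives the claim. \qed

\begin{lemma}\label{lem:control}
Suppose that the predictions satisfy $\cE\le e^2$ for every $(a,i)$, where $e>0$. Under routing feedback, take $\gamma=1/e$. Then $\Reg_T\le C(Te+\sqrt T)$.
\end{lemma}

\paragraph{Proof.}
Let $T'$ be the number of requests handled before the meter stops the router. Let $S_t$ be the score computed from the true means, and put $d_t=\max_aS_t(a)-S_t(A_t)$. Weak duality gives $v_t(X_t,b)\le\max_aS_t(a)+\lambda_t^\top b$. The event $\{t\le T'\}$ is determined by the past, and $v_t\le1$. Thus
\[
\Reg_T\le\E\Bigl[\sum_{t\le T'}d_t+\sum_{t\le T'}\lambda_t^\top\bigl(b-C_t(A_t)\bigr)+T-T'\Bigr].
\]
For every admissible price $\lambda$, telescoping $\|\lambda_t-\lambda\|_2^2$ gives
\[
\sum_{t\le T'}(\lambda-\lambda_t)^\top\bigl(C_t(A_t)-b\bigr)\le\Lambda\sqrt{mT}.
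\]
If $T'=T$, take $\lambda=0$. Otherwise some resource $i$ has consumed more than $Tb_i-1$. Take $\lambda$ equal to $1/b_i$ in coordinate $i$ and zero elsewhere, so that $\sum_{t\le T'}\lambda^\top(C_t(A_t)-b)\ge T-T'-\Lambda$. Together these cases give
\[
\Reg_T\le\E\sum_{t\le T'}d_t+2\Lambda\sqrt{mT}.
\]

By Cauchy--Schwarz,
\[
\bigl(\widehat S_t(a)-S_t(a)\bigr)^2\le2\Lambda^2\sum_i\bigl(\widehat f_{t,a,i}-f_{t,a,i}(X_t)\bigr)^2 .
\]
Under audit-only feedback, $d_t\le2\max_a|\widehat S_t(a)-S_t(a)|$, and $\cE$ equals the mean squared error over all $T$ requests. Another application of Cauchy--Schwarz gives $\E\sum_{t\le T'}d_t\le3\Lambda\sqrt{K(m+1)}\,Te$.

Under routing feedback, we use \citet[Proposition~9]{foster2023}: for every vector $S$, the distribution \eqref{eq:igw} satisfies
\[
\max_aS(a)-\sum_a\pi_t(a)S(a)\le\frac{K+1}{\gamma}+\gamma\sum_a\pi_t(a)\bigl(\widehat S_t(a)-S(a)\bigr)^2 .
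\]
Summing gives $\E\sum_{t\le T'}d_t\le(K+1)T/\gamma+2\gamma\Lambda^2K(m+1)Te^2\le CTe$. \qed

\subsection{Proofs of the upper bounds}

Given $h>0$, start a new interval whenever the drift accumulated since the last start exceeds $h$. This produces at most $1+D/h$ intervals. Within each interval, every law is at $W_1$-distance at most $h$ from the first. Call this the \emph{$h$-partition}.

\paragraph{Theorem~\ref{thm:main}.}
Let $\vartheta_t$ be the true parameter at the start of the interval containing $t$. This path has at most $2s(1+D/h)$ coordinate changes. Lemmas~\ref{lem:modulus}(i) and~\ref{lem:predict}(i) give
\[
\cE\le CH\Bigl(\frac sn+\frac{s\delta}h+h\Bigr).
\]
Choose $h=\sqrt{s\delta}$, or let $h\downarrow0$ if $D=0$. For $\cC^{\rm lin}$ with $\kappa>0$, Lemma~\ref{lem:modulus}(ii) allows the last $h$ to be replaced by $h^2/\kappa$, and we may instead choose $h=(\kappa s\delta)^{1/3}$. These choices give the first entry of \eqref{eq:psi}.

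For the second entry, let $\tau=n^{-1/4}\vee\delta^{1/6}$ and suppose $\tau\le1$. With $h=\tau^2$, Lemmas~\ref{lem:modulus}(i) and~\ref{lem:predict}(ii) give
\[
\cE\le CH\Bigl(\tau^2+\frac1{n\tau^2}+\frac{\delta}{\tau^4}\Bigr)\le CH\tau^2 .
\]
The third entry follows from $\cE\le1$. Thus $\cE\le CH\Psi_0^2$ on $\cC^{\rm clip}$ and $\cE\le CH\Psi_\kappa^2$ on $\cC^{\rm lin}$. Both $\Psi_0$ and $\Psi_\kappa$ are at least $T^{-1/2}$, so Lemma~\ref{lem:control} completes the proof. \qed

\paragraph{Theorem~\ref{thm:spectrum}.}
Put $\psi=\Psi^\nu$. The group containing the largest $\nu_j$ shows that $\psi\ge n^{-1/2}\vee\delta^{1/3}$. Let $\Sigma$ be the common second-moment matrix. Because the laws are unsaturated, $\Sigma\theta_t=\E_{P_t}[\phi Y]$. The map $(\phi,y)\mapsto\phi y$ is $1$-Lipschitz, so
\begin{equation}\label{eq:moment}
\|\Sigma(\theta_t-\theta_u)\|_2\le W_1(P_t,P_u).
\end{equation}

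The bias at time $t$ is at most $(\vartheta_t-\theta_t)^\top\Sigma(\vartheta_t-\theta_t)$, which splits over the groups $I_\sigma$. Set $\vartheta$ to zero on all groups with $\sigma\le\psi$. Together they contribute at most $L^2\psi^2$.

On a group with $\sigma>\psi$, copy the true coordinates at the start of each interval of the $\psi\sigma$-partition. By \eqref{eq:moment}, this group contributes at most $4(\psi\sigma)^2/\sigma^2=4\psi^2$. Definition \eqref{eq:psinu} and $\sigma>\psi$ imply $k_\sigma\le n\psi^2$ and $k_\sigma\delta/\sigma\le\psi^3$. Each refresh changes at most $|I_\sigma|\wedge2s\le4k_\sigma$ coordinates. The number of changes in the group is therefore at most
\[
4k_\sigma\Bigl(1+\frac{n\delta}{\psi\sigma}\Bigr)\le8n\psi^2 .
\]
Refresh the leading coordinate on the $\psi$-partition. It contributes bias at most $4\psi^2$ and at most $1+n\delta/\psi\le2n\psi^2$ changes.

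Since $\psi\ge T^{-1/2}$, there are $O(H)$ groups with $\sigma>\psi$. Lemma~\ref{lem:predict}(i) gives $\cE\le CH^2\psi^2$, and Lemma~\ref{lem:control} applies. \qed

\subsection{A family of hard instances}

All the lower bounds use the following template. Let $Z\in\R^k$ be spherical and let $U$ be an independent auxiliary variable. Let $\mathcal G$ be an event determined by $U$, of probability at least $\frac12$. The context is a vector $\phi(Z,U)$, which also serves as the feature vector of every model. Its first coordinate is $\frac12$. On $\mathcal G$, it is $\sqrt{2k}\,\sigma$-Lipschitz in $Z$, for a given $\sigma>0$.

For $\omega\in\{-1,1\}^k$, define a law $P_\omega$ as follows. Model $1$ has a Bernoulli reward with mean $\frac12+\varepsilon\,\omega^\top Z$ on $\mathcal G$, and reward one off $\mathcal G$. Every other model has reward exactly $\frac12$. Every model consumes exactly $b$, so the budgets never bind. The constant outcomes satisfy \eqref{eq:model} through the first feature. In each application we check \eqref{eq:model} for the reward of model $1$.

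\begin{lemma}\label{lem:hard}
Suppose that
\begin{equation}\label{eq:hardcond}
0<\varepsilon\le\frac1{10}\wedge\frac1{4\sqrt k},
\qquad
10\varepsilon\le\sqrt{\frac kn}\vee\Bigl(\frac{k\delta}\sigma\Bigr)^{1/3}.
\end{equation}
Consider any policy that sees rewards only in audits and uses at most $n\le T$ audits in expectation. It may select audits using the past and the current context. Then some sequence of laws $P_\omega$ has $W_\infty$-drift at most $D$ and gives $\Reg_T\ge\varepsilon T/40$.
\end{lemma}

The case $n=T$ permits auditing every request, so it also covers routing feedback.

\paragraph{Proof.}
Let $J=\lceil88n\varepsilon^2/k\rceil$, which is at most $T$. Divide time into $J$ blocks of lengths $T_j\le2T/J$. Use an independent uniform sign vector in each block.

\emph{Drift.} Let $P_0$ be the law obtained by setting $\varepsilon=0$. Keep $U$ and all outcomes fixed, and apply Lemma~\ref{lem:couple} on $\mathcal G$. This gives
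\begin{equation}\label{eq:winf}
W_\infty(P_\omega,P_0)\le4\sqrt2\,\sigma\varepsilon .
\end{equation}
If $10\varepsilon\le\sqrt{k/n}$, then $J=1$ and there is no drift. Otherwise, by \eqref{eq:hardcond}, the drift is at most
\[
8\sqrt2\,\sigma\varepsilon\,(J-1)\le1000\,n\sigma\varepsilon^3/k\le D .
\]

\emph{Regret in one round.} Fix a time $t$ in block $j$. Let $\omega$ be the sign vector of that block, and let $\bar\omega$ be its posterior mean given the history before $t$. The fresh pair $(Z,U)$ is independent of both. On $\mathcal G$, the benchmark earns $\frac12+\varepsilon(\omega^\top Z)_+$. Given its information, the policy earns at most $\frac12+\varepsilon(\bar\omega^\top Z)_+$ in expectation. Off $\mathcal G$, the regret is nonnegative.

By rotational invariance, $\E(u^\top Z)_+=\frac12\|u\|_2\,\E|Z_1|$. We have $\E Z_1^2=1/(k+1)$ and $\E Z_1^4\le3/(k+1)^2$. H\"older's inequality then gives
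\[
\tfrac12\E|Z_1|\ge\frac1{2\sqrt{3(k+1)}}\ge\frac1{5\sqrt k}.
\]
Since $\|\bar\omega\|_2\le\sqrt k$, the expected regret in round $t$ is at least
\begin{equation}\label{eq:round}
\frac{\varepsilon}{10\sqrt k}\,\E\bigl(\sqrt k-\|\bar\omega\|_2\bigr)
\ge\frac{\varepsilon}{20}\Bigl(1-\frac{\E\|\bar\omega\|_2^2}k\Bigr).
\end{equation}

\emph{Information.} We use Assouad's method \citep[Chapter~2]{tsybakov2009}. Let $N_j$ be the expected number of audits in block $j$, so that $\sum_jN_j\le n$. The quantity $\E|\bar\omega_l|$ equals the total variation distance between the laws of the history given $\omega_l=1$ and given $\omega_l=-1$.

Flipping $\omega_l$ changes the conditional law of an observation only at audits in block $j$ that fall in $\mathcal G$. There it moves a Bernoulli mean within $[\frac14,\frac34]$ by $2\varepsilon|Z_l|$. This contributes relative entropy at most $\frac{64}3\varepsilon^2Z_l^2$. Apply Pinsker's inequality in both directions and average. Convexity and the chain rule for relative entropy, together with $\sum_lZ_l^2\le1$, then give
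\[
\sum_{l=1}^k\bigl(\E|\bar\omega_l|\bigr)^2\le\tfrac{32}3\,\varepsilon^2N_j .
\]
This holds however the audits are selected. Since $\bar\omega_l^2\le|\bar\omega_l|$, it follows that
\[
\frac{\E\|\bar\omega\|_2^2}k\le\sqrt{\frac{11\varepsilon^2N_j}k}.
\]

Finally, Cauchy--Schwarz gives
\[
\sum_jT_j\sqrt{\frac{11\varepsilon^2N_j}k}\le T\sqrt{\frac{22\varepsilon^2n}{kJ}}\le\frac T2 .
\]
Summing \eqref{eq:round} shows that the regret averaged over sign sequences is at least $\varepsilon T/40$. Some sequence has at least this regret. \qed

\subsection{Proofs of the lower bounds}

\paragraph{Theorem~\ref{thm:main}.}
Put $\kappa'=\kappa$ for $\cC^{\rm lin}$ and $\kappa'=0$ for $\cC^{\rm clip}$. Define
\[
\psi=\Psi_{\kappa'},\qquad
k=(s-2)\wedge\lfloor\psi^{-2}\rfloor,\qquad
\sigma=\frac\psi4\vee\sqrt{\kappa'},\qquad
r=\sqrt{2k}\,\sigma,\qquad
\varepsilon=\frac\psi{20}.
\]
Then $r\le\frac12$, $\varepsilon\sqrt k\le\frac1{20}$, and $\|\varepsilon\omega/r\|_2\le1$. Also $k\ge\bar k/3$, where $\bar k=s\wedge\psi^{-2}$.

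We claim that either $\psi^2\le\bar k/n$ or $\psi^3\sigma\le\bar k\delta$. If $\bar k=s$, this follows from the first entry of \eqref{eq:psi}. Otherwise $\psi>s^{-1/2}\ge\sqrt{\kappa'}$, so $\sigma\le\psi$, and the claim follows from the second entry. Hence \eqref{eq:hardcond} holds.

Let $U=(B,\xi)$. Here $B$ is a fair bit, and $\xi$ independently has $p-k-2$ independent coordinates, each uniform on $\{\pm1/(2\sqrt p)\}$. Use the following features and parameters for the reward of model $1$:
\[
\begin{array}{llll}
\cC^{\rm lin}:&\phi=\bigl(\tfrac12,\ \tfrac B2,\ rZ,\ \xi\bigr),
&\theta=(1,0,\varepsilon\omega/r,0),&\mathcal G\text{ the sure event};\\[4pt]
\cC^{\rm clip}:&\phi=\bigl(\tfrac12,\ \tfrac B2,\ ((1-B)r+\tfrac B2)Z,\ \xi\bigr),
&\theta=(1,2,\varepsilon\omega/r,0),&\mathcal G=\{B=0\}.
\end{array}
\]
In both cases $\|\phi\|_2\le1$, $\|\theta\|_0\le s$, and $\|\theta\|_2\le\sqrt6\le L$. On $\mathcal G$, we have $\phi^\top\theta=\frac12+\varepsilon\,\omega^\top Z\in[0,1]$. In the clipped case with $B=1$, we have $\phi^\top\theta\ge\frac32-\frac12=1$. Both constructions therefore fit the template.

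By symmetry, $\E\phi\phi^\top$ is block diagonal. Its leading $2\times2$ block has smallest eigenvalue $(3-\sqrt5)/16>1/24\ge\kappa$. The $\xi$-block is $I/(4p)$. In the linear case, the $Z$-block is $r^2I/(k+1)\succeq\kappa I$. In the clipped case, it is at least $I/(8(k+1))\succeq\kappa I$. Thus the eigenvalue condition holds for all vectors, sparse or not. Lemma~\ref{lem:hard} gives regret at least $T\psi/800$. \qed

\paragraph{Theorem~\ref{thm:spectrum}.}
Set the leading feature to $\frac12$. In each nonempty group $I_\sigma$, designate $k_\sigma$ coordinates and draw an independent spherical vector $Z^\sigma$ indexed by them. On these coordinates put
\[
\phi_j=\sqrt{(k_\sigma+1)\nu_j}\;Z^\sigma_j .
\]
Let every other coordinate be an independent random sign times $\sqrt{\nu_j}$. This law depends only on $\nu$ and $s$, and it has the required second moments. The designated coordinates of a group have squared norm at most $2k_\sigma\sigma^2$, which is at most eight times the sum of their variances. Hence $\|\phi\|_2^2\le\frac14+8\sum_j\nu_j\le1$.

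Choose $\sigma$ attaining the maximum in \eqref{eq:psinu}. Put $k=k_\sigma$, $Z=Z^\sigma$, and $\varepsilon=\Psi^\nu/10$. Let $U$ contain the remaining randomness, and let $\mathcal G$ be the sure event. The features are $\sqrt{2k}\,\sigma$-Lipschitz in $Z$. Since $\varepsilon\le\sigma/10$ and $k\sigma^2\le4\sum_j\nu_j\le\frac14$, the first condition in \eqref{eq:hardcond} holds. The second holds by the choice of $\sigma$.

Give the leading coordinate coefficient one. Give each designated coordinate $j$ of the chosen group coefficient $\varepsilon\omega_j/\sqrt{(k+1)\nu_j}$. This parameter has $k+1\le s$ nonzero entries and squared norm at most $1+4\varepsilon^2/\sigma^2\le2$. Its linear predictor is $\frac12+\varepsilon\,\omega^\top Z\in[0,1]$. Lemma~\ref{lem:hard} gives regret at least $T\Psi^\nu/400$. \qed

\subsection{Proof of the power-law corollary}

Here $n\asymp T$ and $\delta\asymp1/T$, so Theorem~\ref{thm:spectrum} applies for large $T$. We have $|I_\sigma|=O(\sigma^{-2/\alpha})$. A matching lower bound holds for $\sigma$ between $T^{-1/4}/2$ and a small constant, because the indices involved are $O(\sqrt T)$ and $p=T$. In this range, $k_\sigma\asymp1$ if $s$ is fixed, and $k_\sigma\asymp\sigma^{-2/\alpha}$ if $s=p$.

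The terms $\sigma$ and $(k_\sigma\delta/\sigma)^{1/3}$ balance when $\sigma^4\asymp k_\sigma/T$. This gives $\sigma\asymp T^{-1/4}$ and $\sigma\asymp T^{-\alpha/(4\alpha+2)}$, respectively. At that scale, $\sqrt{k_\sigma/n}\asymp\sigma^2$ is smaller. At smaller scales the term $\sigma$ decreases, and at larger scales the upper bound on the bracket in \eqref{eq:psinu} decreases. Thus $\Psi^\nu$ has the order of the balancing scale. \qed

\subsection{Proof of the forecast proposition}

For the upper bound, predict with the means of $\widehat P_t$ and route to the highest score. By Lemma~\ref{lem:modulus}(i), the mean squared error over all requests is at most $3LF/T$. The highest-score case in the proof of Lemma~\ref{lem:control} gives regret at most $C(\sqrt{TF}+\sqrt T)\le2C\sqrt{TF}$.

For the lower bound, use the template with $k=1$, $\varepsilon=\frac1{10}\sqrt{F/T}$, $\sigma=\varepsilon/\sqrt2$, and $\mathcal G$ the sure event. Take $\phi=(\frac12,\varepsilon Z,0,\dots,0)$ and $\theta=(1,\omega,0,\dots,0)$. Draw a fresh sign in every round, and give the router the forecast $P_0$. By \eqref{eq:winf}, the total forecast error is at most $4T\varepsilon^2\le F$. The posterior mean of the current sign is zero under any feedback. Hence \eqref{eq:round} gives average regret at least $\varepsilon T/20=\sqrt{TF}/200$. \qed

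\end{document}
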